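# Exact conditions on the averaging step in static forecasting with exponentially weighted partitioning and kernel experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weakly universally consistent forecast of a stationary and ergodic time series is obtained by mixing local averaging experts with exponential weights and averaging the mixtures over the sample sizes $1,\dots,n$. We ask which other averages can be used. Let the relative sample sizes be weighted by a probability measure $\nu$ on $(0,1]$ which has a square integrable density near zero. For dyadic partitioning experts and for kernel experts with compact support, and for every prior, the average is weakly universally consistent if and only if $\nu$ has a square integrable density on all of $(0,1]$. For bounded data, dyadic partitioning experts and priors which do not decay too fast, the exact condition is absolute continuity of $\nu$. In both settings the mixture itself, without averaging, is inconsistent.

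*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* averaging, exponential weights, static forecasting, time series, weak consistency.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be stationary and ergodic with values in $\mathbb R^d\times\mathbb R$, and put $m=\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}$. An estimate $m_n$, computed from $X_0$ and the $n$ preceding observations, is called weakly universally consistent if

$$\mathbf E\{|m_n-m|^2\}\to0\quad(n\to\infty)\tag{1}$$

for every such sequence with $\mathbf E\{Y_0^2\}<\infty$.

Felber, Jones, Kohler and Walk (2011), building on Kohler and Walk (2010) and Jones, Kohler and Walk (2011), construct such estimates in two steps. First a countable family of experts is combined by exponential weights. Applied to the last $j$ observations, this gives a forecast $\hat m_j$. Then the arithmetic mean of $\hat m_1,\dots,\hat m_n$ is taken. The second step multiplies the computational cost, and it gives forecasts from short samples the same weight as the forecast from the full sample. It is natural to ask whether it can be omitted, and if not, how much averaging is required.

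The known results do not decide this. For bounded data, Györfi and Lugosi (2002) proved that the mixture of partitioning experts is consistent in the Cesàro sense, which leaves room for an exceptional set of sample sizes. The negative results of Bailey (1976), Ryabko (1988) and Györfi, Morvai and Yakowitz (1998) on forecasting concern almost sure convergence. They do not obstruct convergence in the mean, which Morvai, Yakowitz and Algoet (1997) obtained for bounded data by an estimate without experts.

For independent data the averaging device goes back to Barron (1987). Its drawbacks have been studied in terms of deviations and rates, see Audibert (2007) and Høgsgaard, Rebeschini and Wegel (2026). The closest result known to us is Proposition 1 of Chen and Ma (2026). There a particular predictor for renewal processes, used without averaging, fails to have *uniformly* vanishing risk, and the process in the example depends on $n$. To disprove (1), a single process has to defeat the estimate at infinitely many sample sizes.

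In this article we show that the averaging cannot be omitted for dyadic partitioning experts or compactly supported kernel experts, and we give exact conditions on the averaging weights. The counterexamples share one mechanism. An expert takes the lead when the observations that count against it have just left the sample at its far end, and the same expert is made to be wrong at the near end. Empty cells and an adding machine were used for a counterexample by Györfi, Morvai and Yakowitz (1998). The idea of letting one observation mislead many later forecasts appears, for nearest neighbor rules, in Blanchard (2022).

Section 2 defines the estimates, the results are stated in Section 3, and Section 4 contains the proofs.

## 2 Definition of the estimates

For $k\in\mathbb N=\{1,2,\dots\}$ put $Z_{t,k}=(X_{t-k}^t,Y_{t-k}^{t-1})\in\mathbb R^D$, where $D=(k+1)d+k$. We consider two types of experts, described by functions $\kappa_{k,r}$ on $\mathbb R^D\times\mathbb R^D$ $(k,r\in\mathbb N)$.

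**(P)** $\kappa_{k,r}(z,z')=1$ if $z$ and $z'$ lie in the same cube $\prod_l[i_l2^{-r},(i_l+1)2^{-r})$, $i_l\in\mathbb Z$, and $\kappa_{k,r}(z,z')=0$ otherwise.

**(K)** $\kappa_{k,r}(z,z')=H((\|z-z'\|/h_r)^D)$. Here $h_r$ decreases strictly to zero, and $H\ge0$ is continuous and nonincreasing with $H(0)=1$ and $H(t)>0$ exactly for $t<1$.

Both types satisfy the assumptions of Theorem 1 in Felber et al. (2011), whose construction we now recall. It will be useful to display both ends of the sample.

Fix $0<s<1/2$ and let $T_N$ denote truncation to $[-N,N]$. From the data starting at time $a$, the expert $e=(k,r,N)\in\mathbb N^3$ forecasts $Y_t$ by

$$f_e(a,t)=T_{(t-a)^s}\left(\frac{\sum_{t'=a+k}^{t-1}T_N(Y_{t'})\,\kappa_{k,r}(Z_{t',k},Z_{t,k})}{\sum_{t'=a+k}^{t-1}\kappa_{k,r}(Z_{t',k},Z_{t,k})}\right),$$

where $0/0=0$. Its cumulative loss is

$$L_e(a,t)=\sum_{t'=a+1}^{t-1}\big(T_{(t-a)^s}(Y_{t'})-f_e(a,t')\big)^2 .$$

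Let $(p_e)$ be a probability distribution on $\mathbb N^3$ with all $p_e>0$, called the prior, and put $c_j=8j^{2s}$. The mixture is

$$\hat m(a,t)=\frac{\sum_ep_e\exp(-L_e(a,t)/c_{t-a})\,f_e(a,t)}{\sum_ep_e\exp(-L_e(a,t)/c_{t-a})},\qquad \hat m_j=\hat m(-j,0).$$

Given weights $\alpha_{n,j}\ge0$ with $\sum_{j=1}^n\alpha_{n,j}=1$, we study

$$m_n=\sum_{j=1}^n\alpha_{n,j}\,\hat m_j.\tag{2}$$

Let $\nu_n$ be the measure with mass $\alpha_{n,j}$ at $j/n$. The weights have the *profile* $\nu$, a probability measure on $(0,1]$, if $\alpha_{n,j}=\nu(((j-1)/n,j/n])$. In this case $\nu_n\to\nu$ weakly. The estimate of Felber et al. (2011) has the uniform profile, and the unit mass at $1$ gives $m_n=\hat m_n$.

## 3 Main Results

**Theorem 1.** *Let the experts be of type (P) or (K), and let the prior be arbitrary.*

*a) If $\sup_n n\sum_j\alpha_{n,j}^2<\infty$, then $m_n$ is weakly universally consistent.*

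*b) Assume that a subsequence of $(\nu_n)$ converges weakly to $\nu$, and that for some $\delta>0$ the restriction of $\nu$ to $[\delta,1]$ has no square integrable Lebesgue density. Then there is a stationary and ergodic sequence with $\mathbf E\{Y_0^2\}<\infty$ and $Y_0=m$ a.s. such that*

$$\limsup_{n\to\infty}\mathbf E\{|m_n-m|^2\}=\infty .$$

For bounded data the threshold is a different one. Here we assume

$$\ln(1/p_{(k,r,1)})=O(2^{\eta r})\quad(r\to\infty)\qquad\text{for all }k\in\mathbb N,\ \eta>0.\tag{3}$$

This holds for priors with polynomial or exponential decay.

**Theorem 2.** *Let the experts be of type (P), and let the prior satisfy (3).*

*a) If the weights have an absolutely continuous profile, then (1) holds for all stationary and ergodic sequences with bounded $Y_0$.*

*b) Assume that a subsequence of $(\nu_n)$ converges weakly to $\nu$. Let $\xi>0$ and let $C\subset(\xi,6\xi/5)$ be a nonempty compact Lebesgue null set. Then there is a stationary and ergodic sequence with $X_0\in[0,1]^d$ and $Y_0\in\{-1,1\}$, in which $Y_0$ is a function of $X_{-1}$, such that*

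$$\limsup_{n\to\infty}\mathbf P\{|m_n-m|\ge\nu(C)-\epsilon\}=1\quad\text{for every }\epsilon>0.$$

**Corollary 1.** *a) In the setting of Theorem 1, let the weights have a profile $\nu$ with a square integrable density on some interval $(0,\delta)$. Then $m_n$ is weakly universally consistent if and only if $\nu$ has a square integrable density on $(0,1]$.*

*b) In the setting of Theorem 2, let the weights have a profile $\nu$. Then (1) holds for all stationary and ergodic sequences with bounded $Y_0$ if and only if $\nu$ is absolutely continuous.*

*c) Let $1\le w_n\le n$. In either setting, the arithmetic mean of $\hat m_{n-w_n+1},\dots,\hat m_n$ has the respective consistency property if and only if $\liminf_n w_n/n>0$.*

**Remarks.**

a) Consider the profile with density proportional to $(1-x)^{-\beta}$, $0\le\beta<1$, which favors long samples. In the setting of Theorem 2 it is consistent for bounded data for all such $\beta$. It is weakly universally consistent only for $\beta<1/2$.

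b) The proof of Theorem 2 b) uses only $0<c_j\le8j^{2s}$. It therefore covers the sequential predictor of Györfi and Lugosi (2002), where $c_j$ is constant, with dyadic partitions and a prior as in (3). By stationarity, along a sequence of times this predictor misses the conditional expectation by almost $1$ with probability tending to one.

c) The negative results are proved for the types (P) and (K), with the convention $0/0=0$. We make no claim for everywhere positive kernels, nearest neighbor experts or least squares experts. We also do not know to what extent (3) can be weakened.

## 4 Proofs

We begin with an elementary inequality and three lemmas. The lemmas are proved after the theorems. In the counterexamples only the first coordinate of $X_t$ is nonzero, and we identify $X_t$ with it.

Let $e^*$ be an expert, and assume $L_e(a,t)\ge L_{e^*}(a,t)+\Delta$ for all $e$ in a set $\mathcal B$. Then the total normalized weight of $\mathcal B$ in $\hat m(a,t)$ is at most

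$$p_{e^*}^{-1}\exp(-\Delta/c_{t-a}).\tag{4}$$

**Lemma 1.** *For every stationary and ergodic sequence with $\mathbf E\{Y_0^2\}<\infty$, the risks $R_j=\mathbf E\{|\hat m_j-m|^2\}$ satisfy $\frac1n\sum_{j=1}^nR_j\to0$.*

This is the content of relation (3) in Felber et al. (2011). We include a proof which keeps track of the dependence of $c_j$ and of the truncation level on $j$.

The next lemma provides a finite string on which the error of (2) is much larger than the signal.

**Lemma 2.** *Under the assumptions of Theorem 1 b), for all $\Gamma,n_0>0$ there are $n\ge n_0$, $V\ge n$ and a string $(x_t,y_t)_{1\le t\le T}$ with $T<3n$, nonnegative entries and $\sum_ty_t^2=483V$, which has the following property. If the data agree with the string at the times $1,\dots,T$, and $Y_t\ge0$ for all $t\le0$, then*

$$\sum_{t=1}^T\Big|\sum_{j=1}^n\alpha_{n,j}\,\hat m(t-j,t)-y_t\Big|^2\ge\frac{\Gamma V}8 .$$

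The last lemma describes a periodic schedule of errors for $M$ experts, in which expert $i$ errs on the set $F+i$. For the window lengths of interest, every expert that is right at present has a worse record than some other expert. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 3.** *Let $C$ and $\xi$ be as in Theorem 2 b), and let $0<\epsilon\le1/2$. There are $M\in\mathbb N$, an open set $U$ with $C\subset U\subset(\xi,6\xi/5)$, and an $M$-periodic union $F$ of intervals $[u,u+1)$, $u\in\mathbb Z$, with the following property. Put $\ell=3\xi/(2M)$ and*

$$\lambda_i(y,x)=|(F+i)\cap[y-x/\ell,\,y)|\qquad(i=1,\dots,M).$$

*If $x\in U$ and the fractional part of $y$ is at most $1-\epsilon$, then there is $i^*$ such that $\ell\lambda_{i^*}(y,x)\le\epsilon\xi/2$ and*

$$\lambda_i(y,x)\ge\lambda_{i^*}(y,x)+\epsilon\quad\text{for all }i\text{ with }y\notin F+i .$$

### 4.1 Proof of Theorem 1

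a) By the inequalities of Minkowski and Cauchy–Schwarz and by Lemma 1,

$$\mathbf E\{|m_n-m|^2\}\le\Big(\sum_j\alpha_{n,j}\sqrt{R_j}\Big)^2\le n\sum_j\alpha_{n,j}^2\cdot\frac1n\sum_jR_j\to0 .$$

b) For $q\in\mathbb N$ apply Lemma 2 with $\Gamma=4^q$ and $n_0=q$. This yields $n_q$, $V_q$ and a string. The *cycle of type $q$* is this string preceded by the observation $(-q,0)$. Its length is at most $3V_q$.

Concatenate independent cycles, choosing type $q$ with probability $\pi_q=c\,2^{-q}/V_q$, where $c$ is a normalizing constant. The mean cycle length $\mu$ is at most $3c$. Hence the pair (type, position in the cycle) is an irreducible positive recurrent Markov chain. Its stationary version is ergodic, and each position in the cycle of type $q$ has probability $\pi_q/\mu$.

It follows that $\mathbf E\{Y_0^2\}=483c/\mu<\infty$. The most recent negative covariate reveals the type and the position, so $Y_0=m$ a.s. Finally, Lemma 2 gives

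$$\mathbf E\{|m_{n_q}-m|^2\}\ge\frac{\pi_q}\mu\cdot\frac{4^qV_q}8=\frac{c\,2^q}{8\mu}\to\infty.\qquad\square$$

### 4.2 Proof of Theorem 2

a) Let $|Y_0|\le B$ and let $\phi$ be the density of the profile. Then $R_j\le4B^2$. By Jensen's inequality, for every $K>0$,

$$\mathbf E\{|m_n-m|^2\}\le\int_0^1\phi(x)R_{\lceil xn\rceil}\,dx\le\frac Kn\sum_{j=1}^nR_j+4B^2\int_{\{\phi>K\}}\phi(x)\,dx .$$

Apply Lemma 1 and let $K\to\infty$.

b) The proof is divided into five steps.

*In the first step we construct the time series.* Let $\theta$ have the Haar distribution on the profinite integers $\varprojlim\mathbb Z/Q\mathbb Z$, and write $[\theta+t]_Q\in\{0,\dots,Q-1\}$ for the residue of $\theta+t$ modulo $Q$. Our sequence will be a stationary function of $\theta+t$ and of an independent i.i.d. sequence. Since the product of an ergodic rotation and a Bernoulli shift is ergodic, it will be stationary and ergodic.

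The binary digits of $X_t$ are defined in successive layers $q=1,2,\dots$. Layer $q$ has parameters $\epsilon_q$ and $n_q$, where $\epsilon_1=1/2$ and $\epsilon_{q+1}=\epsilon_q/(4n_q)$. It uses new independent signs $\zeta_t^{(q)}$ with $\mathbf P\{\zeta^{(q)}_t=-1\}=\epsilon_q$. We set

$$Y_t=\prod_q\zeta_t^{(q)},$$

where a.s. only finitely many factors equal $-1$.

Suppose that the layers before $q$ are given. Write $\epsilon=\epsilon_q$, $\zeta=\zeta^{(q)}$ and $Y_t'=\prod_{q'<q}\zeta_t^{(q')}$. Take $M,U,F,\ell$ from Lemma 3. The number $n=n_q$ will be a large member of the given subsequence. All constants below may depend on $\epsilon$, $M$ and the earlier layers, but not on $n$ or the later layers. Put

$$b=\lfloor\ell n\rfloor,\quad k_i=2\cdot8^{i-1}-1,\quad G_i=\Big\lceil\frac{3\log_2n}{k_i+1}\Big\rceil\quad(i=1,\dots,M),\qquad Q=k_M+1 .$$

Let $y_t=[\theta+t]_{Mb}/b$, and call $i$ *exposed at time $t$* if $y_t\in F+i$.

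Layer $q$ begins with $1+\log_2Q$ digits which encode $Y_t'$ and $[\theta+t]_Q$. Then, for $i=M,M-1,\dots,1$ in this order, it contains:

- a *block $i$* of $G_i$ digits, which are new independent fair bits if $i$ is exposed at time $t$, and zeros otherwise;
- the digit $\mathbf 1_{\{\zeta_{t+k_i}=-1\}}$, whose position in the expansion of $X_t$ we denote by $r_i$.

Thus $1=k_1<\dots<k_M$ and $r_1>\dots>r_M$. For large $n$ we have $r_1\le2\log_2n$, because $\sum_i3/(k_i+1)\le12/7$.

Almost surely the expansion of $X_t$ has infinitely many zeros, so its dyadic cell of level $r$ corresponds to its first $r$ digits. Since $k_1=1$, every $\zeta_0^{(q)}$ can be read from $X_{-1}$. Hence $Y_0$ is a function of $X_{-1}$, and $m=Y_0$.

With probability at least $1-\epsilon$, no sign of a later layer equals $-1$ during $[-n,0]$. At the cost of this probability we may compute all forecasts with the labels $Y_t'\zeta_t$. All truncations are inactive, so the parameter $N$ plays no role.

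Consider $j\le n$ with $j/n\in U$, and abbreviate $L_e=L_e(-j,0)$ and $\lambda_i=\lambda_i(y_0,j/n)$. The number of times in $(-j,0)$ at which $i$ is exposed is $b\lambda_i+O(1)$. We say that $e=(k,r,N)$ *lies above $i$* if $k\ge k_i$ and $r\ge r_i$.

*In the second step we treat the experts which lie above some $i$.* Let $-n\le t'<t\le0$, and let $i$ be exposed at all of $t-k_i,\dots,t$. Condition on $\theta$ and reveal the random bits in the order of time. The probability that the blocks $i$ at the times $t-k_i,\dots,t$ repeat those at $t'-k_i,\dots,t'$ is $2^{-G_i(k_i+1)}\le n^{-3}$. So with probability $1-O(1/n)$ no such repetition occurs for any $i,t',t$.

On this event, at each such time $t$ every expert above $i$ finds an empty cell, forecasts $0$ and suffers the loss $1$. Consequently, simultaneously for all $j$ under consideration,

$$L_e\ge b\lambda_i-O(1)\quad\text{for all }e\text{ above }i.\tag{5}$$

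*In the third step we bound the loss of $e_i=(k_i,r_i,1)$.* Its cell at time $t$ determines $Y_t'$, and it determines $\zeta_t$ through the digit $r_i$ of $X_{t-k_i}$. So the forecast is exact unless the cell is empty, in which case the loss is $1$.

If $i$ is exposed at none of the times $t-k_i,\dots,t$, then the cell is determined by a bounded number of digits and by the blocks $i'>i$. The number of such cells is

$$O(1)\prod_{i'>i}2^{G_{i'}(k_i+1)}=O(n^{3/7}).$$

After the first $k_i$ times, each cell is found empty at most once. Therefore

$$L_{e_i}\le b\lambda_i+O(n^{3/7}).\tag{6}$$

*In the fourth step we treat the experts which lie above no $i$.* For such an expert $r<r_1$, because $k\ge k_1=1$. We claim that $f_e(-j,t)$ does not depend on $\zeta_t,\zeta_{t+Q},\zeta_{t+2Q},\dots$

If $r<r_M$, then the expert sees $\zeta$ only through earlier labels, and the claim is clear. If $r\ge r_M$, then it sees $[\theta+t]_Q$, so only times $t'\le t-Q$ can fall into the current cell. Their cells and labels involve signs up to time $t'+k_M<t$ only. The current cell involves earlier labels and the signs $\zeta_{t-l+k_i}$ with $0\le l\le k$ and $r_i\le r$. For these $i$ we have $k_i>k$, hence $t<t-l+k_i<t+Q$. This proves the claim.

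Fix a residue class modulo $Q$, and condition on all underlying randomness except the signs $\zeta_t$ in this class. Each loss at a time in the class lies in $[0,4]$. Given the earlier signs of the class, its mean is at least $\mathrm{Var}(\zeta_0)\ge2\epsilon$. Azuma's inequality, applied to each class, shows that $\mathbf P\{L_e<\epsilon j\}$ is exponentially small in $n$, uniformly in $e$ and $j$.

Experts with $k\ge n$ always forecast $0$ and have the loss $j-1$. There remain at most $n^2r_1$ triples $(j,k,r)$. So with probability $1-o(1)$, for all $j$ under consideration,

$$L_e\ge\epsilon\xi n\quad\text{for all }e\text{ above no }i.\tag{7}$$

*In the fifth step we combine these bounds.* With probability at least $1-\epsilon-o(1)$, the fractional part of $y_0$ lies in $[k_M/b,1-\epsilon]$. Then an index exposed at time $0$ is exposed at all of $-k_M,\dots,0$, and by the second step all experts above it forecast $0$.

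An expert with $f_e(-j,0)\ne0$ therefore lies above no $i$, or above some $i$ with $y_0\notin F+i$. Take $i^*$ from Lemma 3. By (5), (6) and (7), in both cases

$$L_e\ge L_{e_{i^*}}+\min\{\epsilon b,\ \epsilon\xi n/2\}-O(n^{3/7}).$$

Condition (3) and $r_1\le2\log_2n$ give $\ln(1/p_{e_{i^*}})\le n^{o(1)}$. Since $c_j\le8n^{2s}$ and $2s<1$, the bound (4) shows that these experts have total weight $o(1)$, uniformly in $j$.

Moreover $\liminf\nu_n(U)\ge\nu(C)$ along the subsequence, since $U$ is open. We can thus fix $n_q\ge q$ so large that

$$\nu_{n_q}(U)\ge\nu(C)-\epsilon_q\quad\text{and}\quad\mathbf P\Big\{|\hat m_j|\le\epsilon_q\text{ for all }j\le n_q\text{ with }j/n_q\in U\Big\}\ge1-3\epsilon_q ,$$

whatever the later layers are. On the last event, using $|m|=1$ and $|\hat m_j|\le1$ for all $j$, we get

$$|m_{n_q}-m|\ge1-|m_{n_q}|\ge\nu(C)-2\epsilon_q .$$

As $\epsilon_q\to0$, the assertion follows. □

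### 4.3 Proof of Corollary 1

If the profile has a density $\phi$, then $n\sum_j\alpha_{n,j}^2\le\int\phi^2$. Together with Theorem 1 this gives a).

If $\nu$ is not absolutely continuous, then by inner regularity it gives positive mass to a compact null set in some interval $(\xi,6\xi/5)$. Together with Theorem 2 this gives b).

In c) we have $n\sum_j\alpha_{n,j}^2=n/w_n$, so Theorem 1 a) yields sufficiency. If $w_n/n\to0$ along a subsequence, then $\nu_n$ converges along it to the unit mass at $1$, and part b) of either theorem applies. □

### 4.4 Proof of Lemma 1

We use the potential argument for exponential weights with a varying parameter, cf. Cesa-Bianchi and Lugosi (2006). Put $g(x,y)=x^2-2xy$ and

$$\Lambda_{n,e}=\sum_{t=1}^{n-1}g(f_e(0,t),T_{n^s}Y_t),\qquad\Phi_n=-c_n\ln\sum_ep_e\exp(-\Lambda_{n,e}/c_n).$$

The difference $L_e(0,n)-\Lambda_{n,e}$ does not depend on $e$. For $|y|\le n^s$, the function $\exp(-g(\cdot,y)/c_n)$ is concave on $[-n^s,n^s]$. Hence

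$$\Phi_n+g(\hat m(0,n),T_{n^s}Y_n)\le-c_n\ln\sum_ep_e\exp\Big(-\frac{\Lambda_{n,e}+g(f_e(0,n),T_{n^s}Y_n)}{c_n}\Big).$$

By Jensen's inequality, the right-hand side does not decrease when $c_n$ is replaced by $c_{n+1}$. Raising the truncation level to $(n+1)^s$ changes it by at most

$$2n^s\cdot sn^{s-1}\cdot\#\{1\le t\le n:|Y_t|>n^s\}.$$

The expectation of this term is $2s\,n^{2s}\mathbf P\{|Y_0|>n^s\}$, which tends to zero. Summation and $\Phi_1=0$ give, for every $e$,

$$\sum_{j=1}^n\mathbf E\,g(\hat m_j,T_{j^s}Y_0)\le c_{n+1}\ln(1/p_e)+\mathbf E\Lambda_{n+1,e}+o(n).$$

Since $|f_e|\le N$ and $T_{j^s}Y_0\to Y_0$ in $L_2$, it follows that

$$\limsup_n\frac1n\sum_{j=1}^n\mathbf E\{|\hat m_j-Y_0|^2\}\le\inf_e\limsup_j\mathbf E\{|f_e(-j,0)-Y_0|^2\}.$$

Lemmas 7 and 8 of Felber et al. (2011) show that the right-hand side is at most $\mathbf E\{|m-Y_0|^2\}$. Finally, $\mathbf E\{|\hat m_j-Y_0|^2\}=R_j+\mathbf E\{|m-Y_0|^2\}$. □

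### 4.5 Proof of Lemma 2

*In the first step we discretize $\nu$.* For all but countably many $\xi>0$, no positive rational multiple of $\xi$ is an atom of $\nu$. Finitely many intervals $(\xi,3\xi/2)$ with such $\xi<1$ cover $[\delta,1]$. On one of them $\nu$ has no square integrable density, and we fix it.

For $J$ a power of two put $M=2J$, $\ell=\xi/M$ and

$$I_u=((M+u-1)\ell,\,(M+u)\ell)\qquad(u=1,\dots,J).$$

The step functions $\sum_u\nu(I_u)\mathbf 1_{I_u}/\ell$ are unbounded in $L_2$ as $J\to\infty$, since otherwise a weak limit point would be a density. So we can fix $J$ such that $\Sigma^2=\sum_u\nu(I_u)^2$ satisfies $J\Sigma^2\ge\Gamma$. Put $\psi_u=\nu(I_u)/\Sigma$ for $1\le u\le J$, and $\psi_u=0$ otherwise.

Choose $0<\gamma<1/4$ so small that the intervals

$$I_u'=((M+u-1+2\gamma)\ell,\,(M+u-2\gamma)\ell)$$

satisfy $\nu(I_u')\ge\frac34\nu(I_u)$. Let $\beta=\gamma\ell/((J+6)(M+2))$, and choose $A\in\mathbb N$ with $\beta A^2\ge2$. From now on only $n$ varies. It tends to infinity along the given subsequence. Put $b=\lfloor\beta n\rfloor$ and $V=bA^2$, so that $V\ge n$ for large $n$.

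*In the second step we define the building blocks of the string.* In case (P) write $h_r=2^{-r}$, and in both cases let $\bar h=\max\{1,h_1\}$. An *item* with site $\sigma\in\mathbb N$, pattern $v\in[0,\bar h]^{M+1}$ and label $y$ consists of $M+2$ consecutive observations, ending at a time $t$, with

$$(X_{t-k},Y_{t-k})=(v_k,0)\quad(k=1,\dots,M+1),\qquad(X_t,Y_t)=(2\bar h\sigma,\,y).$$

Outside the items the string equals $(0,0)$. We say that an expert *links* two times if $\kappa_{k,r}$ is positive at their contexts.

The final time of an item can be linked only to final times of items at the same site. At all other times every expert forecasts $0$ and has no loss, provided that its sample starts within the string. We therefore identify items with their final times. Two kinds of patterns are needed.

(i) *For integers $\rho_1\ge\dots\ge\rho_M\ge0$ there is a pattern $v$ such that two items at one site, with patterns $0$ and $v$, are linked exactly when $k\le M$ and $r\le\rho_k$.*

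Take $v_{M+1}=\bar h$. For $k\le M$ take $v_k=2^{-\rho_k-1}$ in case (P), and $v_1^2+\dots+v_k^2=h_{\rho_k+1}^2$ in case (K).

(ii) *There are $r_1>\dots>r_M\ge1$ and a pattern for each key $w\in\{0,\dots,M\}^M$ with the following property. For two items at one site with keys $w$ and $w'$, the value of $\kappa_{i,r_i}$ is $0$ if $w_i\ne w_i'$, and it lies in $[1/2,1]$ if $w_i=w_i'$.*

Choose $0<\eta<1$, with $H(\eta)\ge1/2$ in case (K). Choose successively $r_M<r_{M-1}<\dots<r_1$ such that $Mh_{r_M}\le\bar h$ and $M^2h_{r_{i-1}}\le\eta h_{r_i}$. Take $v_i=w_ih_{r_i}$ for $i\le M$, and $v_{M+1}=0$. If $w_i\neq w_i'$, the $i$-th entries differ by at least $h_{r_i}$. If $w_i=w_i'$, they agree, and the vectors formed by the first $i-1$ entries are nonnegative and have norm at most $\eta h_{r_i}$. This proves (ii).

Let $v^+$ and $v^-$ be the patterns from (i) for $\rho_k=r_k$ and $\rho_k=r_k-1$, respectively. We call $(k,r,N)$ a *candidate with index $i$* if $(k,r)=(i,r_i)$ and $N>6A$.

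*In the third step we define the string.* We use $4b$ different sites, $b$ of each of four kinds. The items come in groups, and within a group they follow each other without gaps.

For $i=1,\dots,M$, the *early group $i$* starts at time $\lfloor i\ell n\rfloor$. It has one item at each site of kind 3, with label $0$ and with the key $w_i=0$, $w_{i'}=1$ $(i'\ne i)$.

The *central group* starts at time $\lfloor(M+\frac12)\ell n\rfloor$. At each site it has the following items, in the order given.

| Kind | Patterns or keys | Labels |
|---|---|---|
| 1 | patterns $0$, $v^+$ | $12A$, $12A$ |
| 2 | patterns $0$, $v^-$ | $12A$, $0$ |
| 3 | key $(0,\dots,0)$, twice | $5A$, $5A$ |
| 4 | keys $(u,\dots,u)$, $u=1,\dots,J$ | $A\psi_u$ |

For $\tau=1,\dots,M$, the *late group $\tau$* starts at time $\lfloor(M+\tau)\ell n\rfloor$. It has one item at each site of kind 4, with label $0$. Its key is $w_i=\tau-i$ if $1\le\tau-i\le J$, and $w_i=0$ otherwise.

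Each group lasts at most $\gamma\ell n$ time steps. The string ends at $T=\lfloor(2M+1)\ell n\rfloor<3n$, and

$$\sum_ty_t^2=(288+144+50+1)\,bA^2=483V.$$

Kinds 1 and 2 will eliminate all experts other than the candidates. Kind 3 lets the starting point of the sample select a candidate, and kind 4 misleads this candidate.

*In the fourth step we identify the leading experts.* Let $t$ be the $l$-th item of the late group $\tau$, where $J<\tau\le M$ and $l-1<b/2$. Let $j/n\in I_u'$ with $\psi_u>0$, and put $i=\tau-u\in\{1,\dots,M-1\}$.

For large $n$, the time $a=t-j$ lies after the early group $i$ and before the early group $i+1$. Before the central group all labels in the sample vanish. From the central group on, the sample size is at least $\ell n/4$. So the truncations depending on the sample size are inactive for large $n$. We compute $L_e(a,t)$ in units of $A^2$.

The first items at the sites of kinds 1 and 2 cost every expert $288b$. An expert which is not a candidate loses at least $36b$ more:

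- If it does not link the patterns $0$ and $v^+$, it loses $144$ on each second item of kind 1.
- If it links them and $N\le6A$, it loses at least $36$ there.
- In the remaining case $k\le M$, $r<r_k$ and $N>6A$. Then it links $0$ and $v^-$, and it loses at least $36$ on each second item of kind 2.

Its loss is therefore at least $324b$.

Now consider a candidate with index $i'$. It loses nothing on the second items of kind 2, and nothing on those of kind 1 if $N\ge12A$.

At a site of kind 3, it loses $25$ on the first item with label $5A$. The only early item linked to the two items with this label belongs to the early group $i'$. If $i'\le i$, that item is not in the sample, and the second forecast is exact. If $i'>i$, the second forecast is at most $10A/3$ by (ii), which costs at least $25/9$.

At a site of kind 4, it loses $\sum_{u'}\psi_{u'}^2=1$ in the central group. In the late group $\tau'$ it forecasts $A\psi_{\tau'-i'}$. Indeed, if $1\le\tau'-i'\le J$, exactly one earlier item is linked to the current one, and it has this label. Otherwise only items with label $0$ are linked to it. So its loss in the late groups before time $t$ is

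$$W_{i'}=b\sum_{u'<\tau-i'}\psi_{u'}^2+(l-1)\psi_{\tau-i'}^2\le b .$$

Thus $e^*=(i,r_i,12A)$ has the loss $314b+W_i\le315b$. A candidate with index $i'>i$ has loss at least $(314+25/9)b$. A candidate with index $i'<i$ has loss at least $314b+W_{i'}$, and

$$W_{i'}\ge b\sum_{u'\le u}\psi_{u'}^2\ge W_i+b\psi_u^2/2 .$$

Altogether, every expert other than the candidates with index $i$ satisfies

$$L_e(a,t)\ge L_{e^*}(a,t)+V\psi_u^2/2 .$$

*In the last step we bound the error.* The expert $e^*$ ranges over a finite set which does not depend on $n$. Since $V\ge n$ and $c_j\le8n^{2s}$, the bound (4) shows that the candidates with index $i$ have total weight $1-o(1)$, uniformly in $t$ and $j$. All of them forecast $A\psi_u$ at time $t$.

Every forecast is nonnegative, for every sample size, because all labels are. Moreover $\liminf\nu_n(I_u')\ge\frac34\nu(I_u)$. So for large $n$

$$\sum_{j=1}^n\alpha_{n,j}\,\hat m(t-j,t)\ge(1-o(1))\sum_{u=1}^J\nu_n(I_u')A\psi_u\ge\frac{A\Sigma}2 .$$

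There are at least $Jb/2$ such times $t$, and $y_t=0$ at each of them. The sum of the squared errors is therefore at least $J\Sigma^2V/8\ge\Gamma V/8$. □

### 4.6 Proof of Lemma 3

For $x\in(\xi,6\xi/5)$ put $g(x)=M-x/\ell\in(M/5,M/3)$. Let $S$ be the union of all intervals $[u,u+1)$, $u\in\mathbb Z$, within distance $2$ of $g(C)$. Let $U$ be the open $\ell$-neighborhood of $C$.

As $C$ is compact and null, $\ell|S|\to0$ for $M\to\infty$. Fix $M$ so large that

$$U\subset(\xi,6\xi/5),\quad S\subset[M/6,2M/5],\quad 2|S|\le M/6,\quad 3\ell|S|\le\epsilon\xi/2 .$$

Put $F_0=[0,2|S|)\cup S$ and $F=F_0+M\mathbb Z$.

Let $x\in U$ and $g=g(x)$, so that $[g-1,g+1]\subset S$. Let $z_i\in[-M/2,M/2)$ be congruent to $y-i$ modulo $M$. The intervals $[y-x/\ell,y)$ and $[y,y+g)$ together form one period, and $[z_i,z_i+g)$ meets no translate of $F_0$ in $F$ other than $F_0$ itself. Hence

$$\lambda_i(y,x)=3|S|-\varphi(z_i),\qquad\text{where }\varphi(z)=|F_0\cap[z,z+g)| .$$

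In particular $\ell\lambda_i(y,x)\le\epsilon\xi/2$ for all $i$.

Choose $i^*$ such that $z_{i^*}$ is the fractional part of $y$. Then

$$\varphi(z_{i^*})=2|S|-z_{i^*}+|S\cap[0,g+z_{i^*})|=2|S|+|S\cap[0,g)| .$$

If $y\notin F+i$, then $z_i\ge2|S|$ or $z_i<0$. In the first case $\varphi(z_i)\le|S|\le\varphi(z_{i^*})-1$. In the second case $z_i\le z_{i^*}-1\le-\epsilon$, and $[g-\epsilon,g)\subset S$ gives

$$\varphi(z_i)\le2|S|+|S\cap[0,g-\epsilon)|=\varphi(z_{i^*})-\epsilon .\qquad\square$$
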